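# A Short Proof of the Variance Bounds for Sequential Monte Carlo Sampling in Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit a theorem of Zeng and Anitescu on sequential Monte Carlo (SMC) with multinomial resampling. It states that the error is asymptotically normal, with a variance that grows at most linearly in time for bounded path functionals and stays bounded for bounded terminal functionals. We give a short, self-contained proof under two time-uniform assumptions: bounded importance weights and a minorization of the transition density. Both follow from the density bounds on which the original proof relies. The two variance estimates come from one application of the Cauchy–Schwarz inequality, with no contraction coefficients. The assumptions hold for truncated normal models with uniformly bounded parameters and sufficiently overlapping supports. Contrary to the original wording of the theorem, truncation alone is not enough: we give an example with exponentially growing variance. We also bound the bias, linearly in time, when the log densities are computed with uniformly bounded error.

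*Keywords:* Hidden Markov model, sequential Monte Carlo methods, asymptotic variance, truncated normal distribution

## 1. Introduction

Monitoring a dynamical system, such as a chemical plant, requires estimates of its state from a long record of noisy measurements. Sequential Monte Carlo (SMC) methods supply such estimates, but each step adds a sampling error that is carried into all later steps. *The question is how fast these errors accumulate.* Zeng and Anitescu [1, Theorem 1] address it for truncated normal noise and proposals. They state that the asymptotic variance is $O(k)$ after $k$ steps for bounded functionals of the path, and $O(1)$ for bounded functionals of the last state.

The established proofs of such results have two parts. The first is a central limit theorem [2, 3, 4], which expresses the variance as a sum over time steps. The second bounds the terms of this sum [3, 4, 5, 6, 7]. One conditions the hidden chain on future observations, estimates the Dobrushin coefficients of the conditioned transitions, and multiplies them. One then converts the resulting oscillation bound into a bound on a centered function and controls a ratio of posterior densities separately. The proof in [1] follows this route and quotes both the limit theorem and the contraction estimate. Longer arguments extend the bounds to noncompact state spaces [8, 9].

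In this paper, we replace the second part by one observation. The functions that enter the variance have posterior mean zero, so we may subtract a multiple of the posterior from the operator that propagates them. The remaining operator is positive and has smaller mass, and the Cauchy–Schwarz inequality finishes the proof. No conditioned chain, total variation distance or contraction coefficient is needed, and path and terminal functionals are treated by the same calculation. The constants also improve, with the posterior variance of the functional replacing its squared supremum norm.

The ingredients are old, although we have not seen them combined in this way for the SMC variance. The subtraction is Doeblin's splitting, in the form used by Nummelin [10] for nonnegative kernels. Our averaged minorization comes from Chigansky and Liptser [11], whose contraction of the backward density is dual to the estimate used here. Related $L^2$ estimates appear in [12, 13] for SMC samplers and in [14] for filter stability. For the limit theorem we write out the standard induction of [3, 4], with resampling, moving and weighting merged into one step.

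One point about the statement needs care. The proof in [1] uses positive lower bounds on the densities and asserts that truncated normal densities satisfy them. This can fail, because the support of the transition density moves with the previous state. We therefore show that (1) the full conclusion holds under the bounds used in [1], and under weaker ones that allow moving supports, and (2) the conclusion is false if only truncation is assumed.

## 2. The Statistical Model

### 2.1. Hidden Markov Model

The states and observations satisfy
$$x_i=M(x_{i-1})+\mu_i,\qquad z_i=H(x_i)+\nu_i,\qquad i\ge0,$$
with independent noises that have densities, and with $M(x_{-1})=0$. The observations are fixed throughout, and all sets and functions are measurable. Let
$$L_i(x_{i-1},x_i):=p(x_i|x_{i-1})\,p(z_i|x_i),\qquad Z_i:=p(z_i|z_{0:i-1})\in(0,\infty).$$
We work on sets $S_i$ of possible states: $S_{-1}$ is a single point, and $L_i(x,\cdot)$ vanishes outside $S_i$ for $x\in S_{i-1}$.

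Let $\pi_i$ be the law of $x_{0:i}$ given $z_{0:i}$, and let $\pi_{-1}$ be the unit mass on $S_{-1}$. We write $\pi_i(u)$ for the integral of $u$ and call $u$ *centered* if $\pi_i(u)=0$. Define
$$(K_iu)(x_{0:i-1}):=\frac1{Z_i}\int_{S_i}u(x_{0:i})\,L_i(x_{i-1},x_i)\,dx_i .$$
Bayes' formula then reads
$$\pi_{i-1}(K_iu)=\pi_i(u).\tag{1}$$
In particular, $K_i$ maps centered functions to centered functions. It also maps functions of $x_i$ alone to functions of $x_{i-1}$ alone.

### 2.2. The Quantity to Be Estimated

We want to compute $I:=\pi_k(\phi)$ for a bounded function $\phi(x_{0:k})$. We call $\phi$ *terminal* if it depends only on $x_k$. Let
$$\psi:=\phi-I,\qquad \operatorname{Var}\phi:=\pi_k(\psi^2)\le\|\phi\|^2,$$
where $\|\cdot\|$ is the supremum norm.

## 3. The Sequential Monte Carlo Method

Let $q_i(x_i|x_{0:i-1})$ be a proposal density that is positive wherever $L_i$ is positive. The weight is $w_i:=L_i/(Z_iq_i)$, with $w_i=0$ where $L_i=0$.

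The method starts from $\pi^N_{-1}=\pi_{-1}$. At step $i$ it draws $N$ paths independently from $\pi_{i-1}^N$, which is multinomial resampling, and extends each independently by a draw from $q_i$. From the extended paths $\xi^1,\dots,\xi^N$ it forms
$$\pi_i^N(u):=\frac{\sum_n w_i(\xi^n)u(\xi^n)}{\sum_n w_i(\xi^n)}.\tag{2}$$
The unknown number $Z_i$ cancels. If all weights vanish, $\pi_i^N$ may be any fixed probability measure on $S_0\times\dots\times S_i$. The estimate of $I$ is $I^{\rm smc}:=\pi_k^N(\phi)$.

### 3.1. Conditions on the Densities

**Assumption 1.** *There are constants $C<\infty$ and $0<\varepsilon\le1$ and functions $\theta_i:S_{i-1}\to[0,1]$ such that, for all $i\ge0$,*

*(a) $w_i\le C$;*

*(b) $L_i(x,\cdot)\ge\theta_i(x)\,L_i(y,\cdot)$ for all $x,y\in S_{i-1}$, and $\pi_{i-1}(\theta_i)\ge\varepsilon$.*

The proof in [1] rests on its conditions (28) and (29). These require, on the state space and for all $i$,
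$$p(z_i|x_i)\ge C_1>0,\qquad 0<C_2\le p(x_{i+1}|x_i)\le C_3,\qquad L_i/q_i\le C_4.\tag{3}$$
They give $Z_i\ge C_1$. Hence (3) implies Assumption 1, with $C=C_4/C_1$ and $\theta_i=\varepsilon=C_2/C_3$.

### 3.2. Truncated Normal Noise and Proposals

Assumption 1 also allows densities that vanish, which (3) excludes. Suppose, as in [1], that $\mu_i$ and $\nu_i$ are normal variables truncated to bounded sets $\mathcal D_{\mu_i}$ and $\mathcal D_{\nu_i}$. Suppose also that the proposal from the state $x$ is a normal density truncated to
$$D_i(x):=\{x':\ x'-M(x)\in\mathcal D_{\mu_i},\ z_i-H(x')\in\mathcal D_{\nu_i}\}.$$
Take bounded sets $S_i$ with $S_0=D_0$ and $D_i(x)\subset S_i$ for $x\in S_{i-1}$, and write $|\cdot|$ for volume.

If the truncation sets, means and inverse covariances are bounded uniformly in $i$ and $x$, then so are the Gaussian exponents on $D_i(x)$. Thus there are constants $\Gamma\ge1$ and $c_i>0$ such that
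$$c_i/\Gamma\le L_i(x,\cdot)\le c_i,\qquad q_i(\cdot|x)\ge\frac1{\Gamma|D_i(x)|}\qquad\text{on }D_i(x).\tag{4}$$

We say that the supports *overlap* if there are $\alpha>0$ and sets $A_i\subset S_i$ such that, for all $i\ge0$,
$$D_{i+1}(x)=S_{i+1}\quad(x\in A_i),\qquad |D_i(x)\cap A_i|\ge\alpha|D_i(x)|>0\quad(x\in S_{i-1}).\tag{5}$$
In words, a fixed fraction of the reachable states can reach every possible next state. If the sets $D_i(x)$ have positive volume and do not move with $x$, then (5) holds with $\alpha=1$.

Conditions (4) and (5) imply Assumption 1. Indeed, they give $K_i1_{A_i}\ge(\alpha/\Gamma)K_i1$, so $\pi_i(A_i)\ge\alpha/\Gamma$ by (1). With $A_{-1}:=S_{-1}$, part (b) holds for $\theta_i=1_{A_{i-1}}/\Gamma$ and $\varepsilon=\alpha/\Gamma^2$. Moreover,
$$Z_i\ge\pi_{i-1}(A_{i-1})\,c_i|S_i|/\Gamma,\qquad L_i/q_i\le c_i\Gamma|S_i|,$$
so part (a) holds with $C=\Gamma^3/\alpha$.

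### 3.3. Convergence of the SMC Method

We first identify the limiting variance. The symbol $\Rightarrow$ denotes convergence in distribution as $N\to\infty$.

**Lemma 1.** *Suppose that each $w_i$ is bounded. For every bounded centered function $h(x_{0:i})$, we have $N^{1/2}\pi_i^N(h)\Rightarrow\mathcal N(0,v_i(h))$, where $v_{-1}=0$ and*
$$v_i(h)=v_{i-1}(K_ih)+\pi_i(w_ih^2).\tag{6}$$

*Proof.* The claim is trivial for $i=-1$. Assume it for $i-1$. Then also $\pi^N_{i-1}(u)\to\pi_{i-1}(u)$ in probability for every bounded $u$.

Given the history $\mathcal F$ before step $i$, the paths $\xi^n$ are independent and identically distributed, and
$$\mathbb E[(w_iu)(\xi^n)\,|\,\mathcal F]=\pi^N_{i-1}(K_iu).$$
Hence the bounded variables $Y_n:=(w_ih)(\xi^n)$ have conditional mean and variance
$$m_N=\pi^N_{i-1}(K_ih),\qquad s_N^2=\pi^N_{i-1}\big(K_i(w_ih^2)\big)-m_N^2 .$$
By (1) and the induction hypothesis, $N^{1/2}m_N\Rightarrow\mathcal N(0,v_{i-1}(K_ih))$, and $s_N^2\to s^2:=\pi_i(w_ih^2)$ in probability. With $\iota=\sqrt{-1}$, Taylor's formula gives
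$$\mathbb E\Big[e^{\iota tN^{-1/2}\sum_nY_n}\,\Big|\,\mathcal F\Big]=e^{\iota tN^{1/2}m_N}\Big(1-\frac{t^2s_N^2}{2N}+O(N^{-3/2})\Big)^N,$$
where the constant in the remainder is not random. The last factor has modulus at most one and tends to $e^{-t^2s^2/2}$ in probability. Taking expectations, we obtain $N^{-1/2}\sum_nY_n\Rightarrow\mathcal N(0,v_i(h))$.

Finally, $N^{-1}\sum_nw_i(\xi^n)$ has conditional mean $\pi^N_{i-1}(K_i1)\to1$ and conditional variance $O(1/N)$. It therefore tends to $1$ in probability, and Slutsky's lemma applied to (2) proves the claim. $\square$

Define the centered functions $h_k:=\psi$ and $h_{i-1}:=K_ih_i$. By (6), the limiting variance of $N^{1/2}(I^{\rm smc}-I)$ is
$$V_k=\sum_{i=0}^k\pi_i(w_ih_i^2).\tag{7}$$
The next lemma controls every term, for both kinds of functional.

**Lemma 2.** *Suppose that Assumption 1(b) holds. Let $\rho=1-\varepsilon$ if $\phi$ is terminal, and $\rho=1$ otherwise. Then*
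$$\pi_i(h_i^2)\le\varepsilon^{-1}\rho^{\,k-i}\operatorname{Var}\phi,\qquad 0\le i\le k,$$
*where $\rho^0:=1$.*

*Proof.* The case $i=k$ is clear, so let $i<k$. Scale each $\theta_j$ down so that $\pi_{j-1}(\theta_j)=\varepsilon$. If $u\ge0$ depends only on $x_j$, then (b) gives $K_ju(x)\ge\theta_j(x)K_ju(y)$. Averaging under $\pi_{j-1}$, once over $y$ and once over $x$, we get
$$\theta_j\,\pi_j(u)\le K_ju\le\varepsilon^{-1}\pi_j(u).\tag{8}$$

If $\phi$ is terminal, put $R_ju:=K_ju-\theta_j\pi_j(u)$ for functions $u$ of $x_j$. Otherwise put $R_j:=K_j$. In both cases $R_j$ is a positive linear operator, it agrees with $K_j$ on centered functions, and $\pi_{j-1}(R_ju)=\rho\,\pi_j(u)$.

Hence $h_i=R\psi$, where $R:=R_{i+1}\cdots R_k$. The function $u:=R_{i+2}\cdots R_k1$ is nonnegative, depends only on $x_{i+1}$, and has $\pi_{i+1}(u)=\rho^{k-i-1}\le1$. So $R1\le K_{i+1}u\le\varepsilon^{-1}$ by (8). The Cauchy–Schwarz inequality for the positive operator $R$ now gives
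$$h_i^2=(R\psi)^2\le R1\cdot R(\psi^2)\le\varepsilon^{-1}R(\psi^2).$$
Since $\pi_i(R(\psi^2))=\rho^{k-i}\pi_k(\psi^2)$, the lemma follows. $\square$

Together, the two lemmas give the main result.

**Theorem 1.** *Suppose that Assumption 1 holds. This is the case under the conditions (3) used in [1], and for truncated normal models that satisfy (4) and (5). Then, with multinomial resampling and for every bounded $\phi$,*
$$N^{1/2}(I^{\rm smc}-I)\Rightarrow\mathcal N(0,V_k),\qquad V_k\le\frac C\varepsilon\,(k+1)\operatorname{Var}\phi .$$
*If $\phi$ is terminal, then*
$$V_k\le\frac C{\varepsilon^2}\operatorname{Var}\phi .$$
*For the unweighted average after a final resampling, the limiting variance is $V_k+\operatorname{Var}\phi$.*

*Proof.* Lemma 1 gives the convergence. By (7), Assumption 1(a) and Lemma 2,
$$V_k\le\frac C\varepsilon\operatorname{Var}\phi\sum_{j=0}^k\rho^j .$$
The sum is at most $k+1$, and it is at most $1/\varepsilon$ if $\phi$ is terminal. A final resampling is one more step of Lemma 1, with the identity in place of $K_i$ and with $w_i=1$. It adds $\pi_k(\psi^2)$. $\square$

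Under (3), the first bound is the one obtained in the proof of [1, Lemma 1], with $\operatorname{Var}\phi$ in place of $4\|\phi\|^2$. As in [1], linear growth refers to functionals whose size is bounded in $k$. For an unnormalized sum along the path, the factor $\operatorname{Var}\phi$ may itself grow.

### 3.4. Approximate Dynamics

Suppose that $M$ and $H$ are replaced by approximations $\tilde M$ and $\tilde H$, and mark the quantities of the new model with a tilde. We assume that
$$e^{-\delta}L_i\le\tilde L_i\le e^{\delta}L_i\qquad\text{for all }i.\tag{9}$$
This follows at once from the hypotheses of [1, Theorem 2]. There the log densities of $\mu_i$ and $\nu_i$ have Lipschitz constants $\ell_\mu$ and $\ell_\nu$, and the errors in $M$ and $H$ are at most $\delta/(2\ell_\mu)$ and $\delta/(2\ell_\nu)$.

**Theorem 2.** *Under (9), for every bounded $\phi$ the bias $E_k:=\tilde I-I$ satisfies*
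$$|E_k|\le2\|\phi\|\tanh\big((k+1)\delta\big)\le2\|\phi\|(k+1)\delta .$$
*If the approximate model and its proposals satisfy Assumption 1, then $N^{1/2}(\tilde I^{\rm smc}-I-E_k)\Rightarrow\mathcal N(0,\tilde V_k)$, where $\tilde V_k$ obeys the bounds of Theorem 1 for that model.*

*Proof.* Let $a=(k+1)\delta$ and $r=\prod_{i=0}^k\tilde L_i/L_i$, so that $e^{-a}\le r\le e^a$ almost surely under $\pi_k$. Since $\tilde\pi_k$ is proportional to $r\pi_k$, we have $\pi_k\big(r(\phi-\tilde I)\big)=0$. Therefore
$$I-\tilde I=\pi_k\Big((\phi-\tilde I)\Big(1-\frac r{\cosh a}\Big)\Big).$$
The two factors are bounded in absolute value by $2\|\phi\|$ and $\tanh a$. The second claim is Theorem 1 for the approximate model. $\square$

The additional hypothesis is automatic if the exact model satisfies (3) and the same proposals are used, because (9) changes the ratios in Section 3.1 by bounded factors. Explicitly, one may take $\tilde\theta_i=\tilde\varepsilon=e^{-2\delta}C_2/C_3$ and $\tilde C=e^{2\delta}C_4/C_1$.

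The bias bound improves on the bound $2\|\phi\|(e^{a}-1)$ in [1]. For the filtering marginals, time-uniform bias bounds under other conditions are given in [15].

## 4. Demonstration That Truncation Alone Is Not Enough

We now give a scalar model that satisfies the printed hypotheses of [1, Theorem 1] and violates both of its variance bounds.

Choose smooth functions $M:\mathbb R\to[0,2]$ and $H:\mathbb R\to\mathbb R$ such that

- $M=0$ on $(-\infty,1.2]$ and $M=2$ on $[1.8,\infty)$;
- $H=0$ on $(-\infty,1]$, $H>2$ on $[1.2,1.8]$, and $H=1$ on $[2,\infty)$.

Let $\mu_i$ be $\mathcal N(\frac12,1)$, truncated to $[0,3]$ for $i=0$ and to $[0,1]$ for $i\ge1$. Let $\nu_i$ be $\mathcal N(0,1)$ truncated to $[-2,2]$. The observations are $z_0=0$, followed by blocks of $n$ zeros and then $n$ ones, for $n=1,2,4,8,\dots$.

The observation $z_0$ excludes $x_0\in[1.2,1.8]$. From time $1$ on, the state therefore stays in $[0,1]$ or stays in $B:=[2,3]$. The second alternative has probability $p:=\pi_0(x_0\ge1.8)\in(0,1)$ given $z_0$.

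We use the linearization proposal of [1]. It linearizes $H$ at $M(x_{i-1})+\frac12$, where $H'=0$, so it is the prior transition density truncated to $D_i(x_{i-1})$. All weights are bounded, and hence (7) holds. For $i\ge1$ we have $w_i=p(z_i|x_i)/Z_i\ge e^{-1/2}$.

Each zero in a block multiplies the posterior odds of $B$ by $e^{-1/2}$, and each one multiplies them by $e^{1/2}$. The block of length $2n$ ends at $k=4n-2$. At that time, and at the midpoint $i=k-n$ of the block,
$$\pi_k(x_k\in B)=p,\qquad \pi_i(x_i\in B)\le e^{-n/2}\frac p{1-p}.$$

Take the terminal functional $\phi=1_B(x_k)$. The state never changes intervals, so (1) gives
$$\pi_i\big(1_B(x_i)\,h_i\big)=\pi_k\big(1_B(x_k)\,\psi\big)=p(1-p).$$
Keeping only the $i$th term of (7) and applying the Cauchy–Schwarz inequality, we obtain
$$V_k\ge e^{-1/2}\pi_i(h_i^2)\ge e^{-1/2}\,\frac{p^2(1-p)^2}{\pi_i(x_i\in B)}\ge p(1-p)^3\,e^{(k-2)/8}.$$

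Thus $V_k$ grows exponentially along these values of $k$, although the state space is compact, the maps are smooth and (4) holds. Some further condition, such as (3) or (5), must be part of the theorem.

## 5. Conclusion

With bounded weights and an averaged minorization, the linear and the time-uniform variance bounds for SMC both follow from the two-sided estimate (8) and the Cauchy–Schwarz inequality. This proves the main theorem of [1] under the density bounds used there, with smaller constants. It also covers truncated normal models with uniformly bounded parameters whose supports move but overlap. Without a condition of this kind, the variance can grow exponentially.

As in [1], the results are asymptotic in the number of particles and concern multinomial resampling. We have not checked whether the steam reforming model of [1] satisfies Assumption 1.
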